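# The Price of Shuffling in TD-SVRG, and How Averaging Lowers It

Claude

*Autonomous unpublished manuscript*

## Abstract

TD-SVRG is a variance-reduced method that evaluates a policy from a stored trajectory of $N$ transitions. Using gradient splitting, Mustafin, Olshevsky and Paschalidis showed that it needs $\mathcal O((N+\lambda_A^{-1})\log(1/\epsilon))$ updates on a balanced trajectory, where $\lambda_A^{-1}$ is the condition number. Their inner loop samples with replacement. We prove that this bound cannot be extended to an inner loop that reads shuffled data, and we find the bound that replaces it. When the condition number dominates $N$, the worst-case cost under the best learning rate and batch size is $\Theta(N^{1/2}\lambda_A^{-1}\log(1/\epsilon))$. If each epoch returns the average of its iterates instead of a random iterate, the cost falls to $\Theta(N^{1/3}\lambda_A^{-1}\log(1/\epsilon))$. No weighting of the iterates that is centered at or after the middle of the epoch does better.

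## 1 Introduction

Policy evaluation asks for the expected discounted return of a fixed policy in a Markov decision process. The standard method is temporal difference (TD) learning (Sutton, 1988). Its convergence with linear features was established by Tsitsiklis & Van Roy (1997) and quantified by Bhandari et al. (2018). Liu & Olshevsky (2021) explained its resemblance to gradient descent by showing that the mean TD update is a splitting of the gradient of a convex quadratic.

On a stored dataset, variance reduction makes TD learning converge geometrically. Du et al. (2017) applied SVRG (Johnson & Zhang, 2013) to a saddle-point form of the problem. Mustafin et al. (2024) applied it directly to the TD update. With the predetermined learning rate $1/8$, they obtained the complexity that SVRG has in convex optimization. Their proof draws each transition independently from the dataset.

Implementations usually shuffle a dataset and then read it in order, and convex theory supports this practice. Shamir (2016) showed that SVRG for least squares keeps its rate without replacement when $N$ exceeds the condition number $\kappa$ by logarithmic factors. Liu (2026) showed that shuffled SGD with smooth convex components admits constant step sizes. For shuffled SVRG with convex components, Malinovsky et al. (2021) proved a complexity of $\mathcal O(N\kappa^{3/2}\log(1/\epsilon))$, and $\mathcal O(N\kappa\log(1/\epsilon))$ for large $N$. For strongly monotone components, Medyakov et al. (2025) obtained $\mathcal O(N\kappa^2\log(1/\epsilon))$ with an extragradient method. None of these results covers TD learning, because the update of a single transition need not be monotone.

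On the negative side, Lai & Lim (2020) and De Sa (2020) showed that shuffled matrix products can behave worse than independent ones. Li et al. (2021) proved an oracle lower bound for methods built from exact mean TD updates. We know of no published lower bound for TD-SVRG that accounts for the order of the samples.

### 1.1 Motivation and Contribution

Gradient splitting is a property of a whole balanced trajectory, and it comes from a cancellation between consecutive transitions. During a shuffled pass, the unread transitions are no longer balanced. We determine how much of the guarantee survives. Table 1 summarizes the answer.

**Table 1.** Worst-case number of updates per unit of $\log(1/\epsilon)$ under the best tuning, for $\lambda_A^{-1}\ge CN$. The worst case ranges over balanced datasets and discount factors.

| Sampling | Snapshot | Learning rate | Complexity | Source |
|---|---|---|---|---|
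| With replacement | random iterate | $1/8$ | $\mathcal O(1/\lambda_A)$ | Mustafin et al. (2024) |
| Shuffled | random iterate | $\Theta(N^{-1/2})$ | $\Theta(N^{1/2}/\lambda_A)$ | this paper |
| Shuffled | average | $\Theta(N^{-1/3})$ | $\Theta(N^{1/3}/\lambda_A)$ | this paper |

Our contributions are as follows.

- We construct balanced datasets on which shuffled TD-SVRG diverges at any given constant learning rate. In particular, the parameters of Mustafin et al. (2024) can diverge.
- We prove lower bounds that hold for every learning rate and every batch size. Shuffling costs a factor $N^{1/2}$ when the snapshot is a single iterate, and at least $N^{1/3}$ for a wide class of weighted snapshots.
- We prove matching upper bounds, with learning rates that depend only on $N$.

The usual SVRG proof treats the random and the averaged snapshot alike, through Jensen's inequality. Under shuffling, their complexities differ by a power of $N$.

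## 2 Problem formulation

A dataset is a trajectory $s_1,\dots,s_{N+1}$, $N\ge2$, with rewards $r_i$ and feature vectors $\phi_i=\phi(s_i)$. For a discount factor $\gamma\in[0,1)$, define
$$g_i(\theta)=(r_i+\gamma\phi_{i+1}^T\theta-\phi_i^T\theta)\phi_i,\qquad A_i=\phi_i(\phi_i-\gamma\phi_{i+1})^T .$$
Let $\bar g$ and $A$ be their averages over $i=1,\dots,N$. Let $S=(A+A^T)/2$, and let $\lambda_A$ be the smallest eigenvalue of $S$.

**Assumption 2.1 (Balanced and solvable).** $s_{N+1}=s_1$ and $\lambda_A>0$.

**Assumption 2.2 (Bounded features).** $\|\phi_i\|\le1$ for all $i$.

We seek the solution $\theta^*$ of $\bar g(\theta)=0$. The error of $\theta$ is $f(\theta-\theta^*)$, where $f(x)=x^TAx$. With $v_i=\phi_i^Tx$, balance gives the gradient splitting identities
$$Nf(x)=\sum_i\Big[(1-\gamma)v_i^2+\frac\gamma2(v_i-v_{i+1})^2\Big]=\frac12\sum_i\Big[(1-\gamma^2)v_i^2+(v_i-\gamma v_{i+1})^2\Big].\tag{1}$$
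Under both assumptions, $\|A_i\|\le2$ and
$$\frac1N\sum_i\|A_ix\|^2\le2f(x),\qquad\|Ax\|^2\le2f(x),\qquad\|A^Tx\|^2\le2f(x).\tag{2}$$
The first inequality follows from (1) and is the key estimate of Mustafin et al. (2024). The second follows by Jensen's inequality. It is equivalent to $\|I-A\|\le1$, so transposition gives the third.

The letters $c,C$ and the notation $\mathcal O(\cdot)$ refer to positive absolute constants, which we do not optimize.

## 3 The shuffled TD-SVRG algorithm

> **Algorithm 1: Shuffled TD-SVRG**
>
> **Parameters:** learning rate $\alpha$, update batch size $M$, snapshot rule. **Initialize** $\tilde\theta_0$.
>
> For $m=1,2,\dots$:
> 1. Set $\theta_0=\tilde\theta=\tilde\theta_{m-1}$ and compute $\bar g(\tilde\theta)$.
> 2. Let $i_1,i_2,\dots$ be a concatenation of fresh, independent, uniform permutations of $\{1,\dots,N\}$.
> 3. For $t=1,\dots,M$, set $\theta_t=\theta_{t-1}+\alpha\big(g_{i_t}(\theta_{t-1})-g_{i_t}(\tilde\theta)+\bar g(\tilde\theta)\big)$.
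> 4. Draw weights $q$ from the snapshot rule and set $\tilde\theta_m=\sum_{t=0}^{M-1}q_t\theta_t$.

A *snapshot rule* is the law of a probability vector $q$ on $\{0,\dots,M-1\}$, drawn independently of everything else.

- A rule is *admissible* if $\mathbb E\sum_ttq_t\ge(M-1)/2$.
- A rule is *single-iterate* if $q$ is always a point mass.
- The *random* rule, used by Mustafin et al. (2024), picks a uniformly random iterate.
- The *averaged* rule has $q_t=1/M$.

The random and averaged rules are admissible. So are the last iterate, tail averages and all nondecreasing weights.

The errors $e_t=\theta_t-\theta^*$ and $\tilde e=\tilde\theta-\theta^*$ satisfy
$$e_t-\tilde e=(I-\alpha A_{i_t})(e_{t-1}-\tilde e)-\alpha A\tilde e.\tag{3}$$
We write $\tilde e_m=\tilde\theta_m-\theta^*$ and
$$B=\min(M,N),\qquad b=\alpha B/N .$$

To define complexity, fix $N$, $\gamma$ and $\lambda$, together with a tuning that may depend on all three. Let $\rho$ be the supremum of $\limsup_m(\mathbb Ef(\tilde e_m))^{1/m}$ over initial points and over datasets that satisfy Assumptions 2.1 and 2.2 with $\lambda_A\ge\lambda$. An epoch evaluates $N+2M$ updates, so the cost per unit of $\log(1/\epsilon)$, as $\epsilon\to0$, is
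$$\mathcal T=\frac{N+2M}{\log(1/\rho)},$$
with $\mathcal T=\infty$ if $\rho\ge1$. For sampling with replacement, Mustafin et al. (2024, Corollary 5.2) prove $\mathbb Ef(\tilde e_m)\le(2/3)^mf(\tilde e_0)$ with $\alpha=1/8$ and $M=16/\lambda_A$. This corresponds to $\mathcal T=\mathcal O(N+1/\lambda)$.

## 4 Outline of the Analysis

We first describe the mechanism informally. The expected product of a shuffled pass contains no term that uses a transition twice. To second order, this changes the product by $-\frac12\alpha^2\sum_iA_i^2$. For gradient methods, this term is known from work on implicit regularization (Smith et al., 2021).

Now suppose that $\gamma$ is close to one and that a feature is constant up to relative fluctuations $\delta$. By (1), a pass contracts the weight of this feature by only about $N\alpha\delta^2$. The missing terms can expand it by about $N\alpha^2\delta$. If $\delta$ is a small multiple of $\alpha$, the net gain is of order $N\alpha^3$. This is the origin of the exponent $1/3$.

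When the gain is small, variance reduction offers protection, because the sampled matrices in (3) act only on $e_t-\tilde e$. However, the skew-symmetric part of a gradient splitting can turn the error through half a circle in one pass while barely shrinking it. This becomes possible once $N\alpha^2$ is large, and it removes the protection. A single iterate keeps the length of a rotating error, whereas an average shortens it. This is why single-iterate rules have exponent $1/2$.

The lower bounds rest on the following representation. Let $\omega_1,\dots,\omega_N$ be independent copies of $2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then
$$\mathbb E\omega_i=1,\qquad\mathbb E\omega_i^k=0\quad(k\ge2),\qquad\mathbb E(\omega_i-1)^2=-1 .$$

**Lemma 4.1.** *Let $A_1,\dots,A_N$ be any square matrices and put $H=b\sum_i\omega_iA_i$. For $0\le t\le B$, let $P_t=\mathbb E[(I-\alpha A_{i_t})\cdots(I-\alpha A_{i_1})]$ and $s=t/B$. Then*
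$$\|P_t-\mathbb Ee^{-sH}\|\le\frac sB\,\mathbb Ee^{3\|H\|}.$$

*Proof.* See Appendix A. Isolating multilinear terms by averaging over random phases is a classical idea, used for example in Glynn's (2010) formula for the permanent. ∎

The upper bounds rest on an estimate for the deviation from the mean path.

**Lemma 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, and $\eta=\alpha N^{1/3}$ is at most a small absolute constant. Let $\xi_t(i)$ be deterministic vectors with $\sum_i\xi_t(i)=0$. Put $\nu_t^2=\frac1N\sum_i\|\xi_t(i)\|^2$ and $U=\alpha\sum_{t=1}^N\nu_t^2$. For $1\le t\le N$ define*
$$y_0=0,\qquad y_t=y_{t-1}-\alpha\big(A_{i_t}y_{t-1}+\xi_t(i_t)\big),\qquad\chi_t=\mathbb E[(A_{i_t}-A)y_{t-1}].$$
*Then*
$$\max_{t\le N}\mathbb E\|y_t\|^2+\alpha\sum_{t<N}\mathbb Ef(y_t)\le C\eta U,\qquad\sum_{t=1}^N\|\chi_t\|^2\le C\alpha U .$$

*Proof.* See Appendix B. ∎

The proof exchanges two entries of the permutation, as in the stability arguments of Nagaraj et al. (2019) and Sherman et al. (2021). Those arguments use nonexpansive steps, and TD steps can expand. We instead perturb the learning rates with artificial noise of slowly decreasing amplitude. In the Fourier–Walsh expansion (O'Donnell, 2014), this decrease pays for the effect of the exchange.

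## 5 Main results

We give a divergence theorem, a convergence theorem, and the complexity that they determine together.

### 5.1 Divergence above a critical learning rate

**Theorem 5.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let the snapshot rule be admissible. Set $p=1/3$, or $p=1/2$ if the rule is single-iterate. Let $N$ be even, $M\ge2$ and $1-\gamma\le N^{-2p}$. If*
$$b\ge C_0N^{-p}\qquad\text{or}\qquad\alpha\ge C_0,$$
*then there are an initial point and a dataset of size $N$, satisfying Assumptions 2.1 and 2.2 with $\lambda_A\ge c_0/N$, for which $\mathbb Ef(\tilde e_m)$ grows geometrically.*

*Proof.* See Appendix C. ∎

For $\alpha=1/8$ and large even $N$, the same dataset works for every $M\ge N$, and it has $\lambda_A\le2/N$. Hence the choice $\alpha=1/8$, $M=\lceil16/\lambda_A\rceil$ diverges on this dataset under shuffling. With replacement, the same choice contracts the expected error by $2/3$ per epoch.

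### 5.2 Convergence below the critical learning rate

**Theorem 5.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose Assumptions 2.1 and 2.2 hold. Use the random rule with $p=1/2$, or the averaged rule with $p=1/3$. If $M=N$ and $\alpha\le c_1N^{-p}$, then for every $\gamma\in[0,1)$, with $\beta=\alpha N$,*
$$\mathbb Ef(\tilde e_m)\le2\Big(1+\frac1{\beta\lambda_A}\Big)^2\Big(\beta+\frac3{\lambda_A}\Big)\Big(1-\frac{\beta\lambda_A}{64+2\beta\lambda_A}\Big)^mf(\tilde e_0).$$

*Proof.* See Appendix D. ∎

With $\alpha=c_1N^{-p}$, relative accuracy $\epsilon$ therefore costs $\mathcal O\big((N+N^p/\lambda_A)\log\frac{2N}{\lambda_A\epsilon}\big)$ updates.

### 5.3 The exact complexity

**Theorem 5.3.** *Let $N$ be even and $\lambda\le c_0/N$.*

*(a) If $\lambda\le1-\gamma\le N^{-1}$, then the infimum of $\mathcal T$ over all $\alpha$, all $M$ and all admissible single-iterate rules is $\Theta(N^{1/2}/\lambda)$. The random rule attains this order.*

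*(b) If $\lambda\le1-\gamma\le N^{-2/3}$, then the infimum of $\mathcal T$ over all $\alpha$, all $M$ and all admissible rules is $\Theta(N^{1/3}/\lambda)$. The averaged rule attains this order.*

*Proof.* Theorem 5.2 gives $\mathcal T\le6N+192/(\alpha\lambda)$ with $\alpha=c_1N^{-p}$. This proves both upper bounds.

For the lower bounds, suppose $\mathcal T<\infty$. Then $M\ge2$, because with $M=1$ the snapshot never moves. Theorem 5.1 forces $b<C_0N^{-p}$ and $\alpha<C_0$. We may take $c_0\le1/(2C_0)$, so that $\alpha\lambda\le1/2$.

Consider the dataset with the constant scalar feature $\sqrt{\lambda/(1-\gamma)}$. Every $A_i$ equals $\lambda$, so $e_t=(1-\alpha\lambda)^t\tilde e$. It follows that $\rho\ge(1-\alpha\lambda)^{2M}\ge e^{-4\alpha\lambda M}$, and
$$\mathcal T\ge\frac{\max(N,M)}{4\alpha\lambda M}=\frac1{4b\lambda}\ge\frac{N^p}{4C_0\lambda}.\qquad∎$$

## 6 Conclusions

The match between TD-SVRG and the classical SVRG bound depends on sampling with replacement. Under shuffling, the cost is still linear in the condition number, but it grows by a factor of order $N^{1/2}$. Averaging the snapshot reduces this factor to $N^{1/3}$, which is optimal among admissible rules.

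The upper bounds hold for all $N$, $\lambda_A$ and $\gamma$. The lower bounds concern worst-case datasets with long horizons, in the regime where the condition number dominates $N$. We have not determined the exact complexity when $N\lambda_A$ is large.

## A Proof of Lemma 4.1

The case $t=0$ is trivial, so let $t\ge1$. By the moments of $\omega_i$, we have $\mathbb EH^k=b^k\sum A_{j_1}\cdots A_{j_k}$, where the sum is over tuples of distinct indices.

Expand the product that defines $P_t$. Any $k$ positions of a uniform permutation hold a uniform tuple of distinct indices. Since $\alpha/b=N/B$, this gives
$$P_t=\sum_{k\ge0}\frac{(-s)^k}{k!}\,a_k\,\mathbb EH^k,\qquad a_k=\prod_{j<k}\frac{1-j/t}{1-j/N}\ \ (k\le t),\qquad a_k=0\ \ (k>t).$$
Here $a_0=a_1=1$ and $0\le1-a_k\le k^2/t$. For $k\ge2$ we have $s^kk^2/t\le3^ks/B$. Summing over $k$ proves the lemma. ∎

## B Proof of Lemma 4.2

**Step B.1: Artificial noise.** For $u\in\mathbb R^N$, let $y_t(u)$ follow the same recursion with learning rate $\alpha(1+u_j)$ at step $j$. It is affine in each $u_j$, so
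$$y_t(u)=\sum_{I\subseteq\{1,\dots,t\}}\hat y_t(I)\prod_{j\in I}u_j .$$
Let $\varepsilon$ be a vector of independent uniform signs, and set
$$\sigma_t^2=N^{1/3}(1+1/N)^{N-t},\qquad\Lambda_t=\mathbb E\|y_t(\sigma_t\varepsilon)\|^2=\sum_I\sigma_t^{2|I|}\,\mathbb E\|\hat y_t(I)\|^2 .$$

Fix $t\ge1$ and write $\sigma=\sigma_t$ and $y=y_{t-1}(\sigma\varepsilon)$. Let $d_j=(\partial y_{t-1}/\partial u_j)(\sigma\varepsilon)$. This vector does not depend on $\varepsilon_j$, and it vanishes for $j\ge t$. Put
$$F_t=\mathbb Ef(y),\qquad\kappa_t^2=\frac1N\sum_j\mathbb E\|d_j\|^2 .$$
Orthogonality gives $\sigma^2\kappa_t^2=\sum_I\frac{|I|}N\sigma^{2|I|}\mathbb E\|\hat y_{t-1}(I)\|^2$. Since $1+|I|/N\le(1+1/N)^{|I|}$,
$$\mathbb E\|y\|^2+\sigma^2\kappa_t^2\le\Lambda_{t-1}.\tag{4}$$

**Step B.2: Exchange.** Draw $j$ uniformly from $\{1,\dots,N\}$, independently of everything else. Exchange the entries of the permutation at positions $j$ and $t$. Primes denote quantities computed from the new permutation with the same signs.

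The new permutation is uniform and independent of $j$, and its $j$-th entry is $i:=i_t$. Hence $i$ is uniform and independent of $y'$, and $y'$ has the law of $y$.

Setting $u_j=-1$ deletes step $j$, which is the only step before $t$ at which the two runs can differ. Therefore
$$y-y'=(1+\sigma\varepsilon_j)\Delta,\qquad\Delta=d_j-d_j' .$$
It follows that $\mathbb E\|\Delta\|^2\le4\kappa_t^2$ and $\mathbb E\|y-y'\|^2\le8\sigma^2\kappa_t^2$.

**Step B.3: One iteration.** Let $h=A_iy+\xi_t(i)$ and $h'=A_iy'+\xi_t(i)$. By independence and (2), we have $\mathbb E\langle y',h'\rangle=F_t$ and $\mathbb E\|h'\|^2\le4F_t+2\nu_t^2$. Thus
$$\mathsf h^2:=\mathbb E\|h\|^2\le8F_t+4\nu_t^2+64\sigma^2\kappa_t^2.\tag{5}$$
Next, decompose
$$\langle y,h\rangle=\langle y',h'\rangle+\langle y-y',h\rangle+\langle y',A_i(y-y')\rangle .$$
The expectation of the middle term is at most $3\sigma\kappa_t\mathsf h$ in absolute value. For the last term, the average of $\varepsilon_jy'$ over $\varepsilon_j$ is $\sigma d_j'$, so
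$$\big|\mathbb E\langle y',A_i(y-y')\rangle\big|=\big|\mathbb E\langle y',A_i\Delta\rangle+\sigma^2\mathbb E\langle d_j',A_i\Delta\rangle\big|\le4\kappa_t\sqrt{\Lambda_{t-1}}+4\sigma^2\kappa_t^2 .$$

Since $y_t(\sigma\varepsilon)=y-\alpha(1+\sigma\varepsilon_t)h$, inequality (4) and Young's inequality give
$$\begin{aligned}\Lambda_t&\le\Lambda_{t-1}-\sigma^2\kappa_t^2-2\alpha F_t+6\alpha\sigma\kappa_t\mathsf h+8\alpha\kappa_t\sqrt{\Lambda_{t-1}}+8\alpha\sigma^2\kappa_t^2+2\alpha^2\sigma^2\mathsf h^2\\&\le\Big(1+\frac{64\alpha^2}{\sigma^2}\Big)\Lambda_{t-1}-\Big(\frac12-8\alpha\Big)\sigma^2\kappa_t^2-2\alpha F_t+38\alpha^2\sigma^2\mathsf h^2 .\end{aligned}$$
We have $\alpha^2/\sigma^2\le\eta^2/N$ and $\alpha\sigma^2\le3\eta$. Substituting (5), we obtain for small $\eta$
$$\Lambda_t+\alpha F_t+\tfrac14N^{1/3}\kappa_t^2\le(1+1/N)\Lambda_{t-1}+C\eta\alpha\nu_t^2 .$$

**Step B.4: Summation.** Iterating from $\Lambda_0=0$ gives $\max_t\Lambda_t\le C\eta U$. Summing over $t$ then gives $\alpha\sum_tF_t\le C\eta U$ and $\sum_t\kappa_t^2\le C\alpha U$.

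The original iterate is the average of the perturbed iterate over the signs, so Jensen's inequality proves the first claim. For the second, $\chi_t=\mathbb E[A_i(y-y')]=\mathbb E[A_i\Delta]$, which has norm at most $4\kappa_t$. ∎

## C Proof of Theorem 5.1

We first prove the following version, and remove its restrictions in Section C.4.

**Proposition C.1.** *There are absolute constants $c_2,c_3>0$ such that, for a rule, $p$ and $\gamma$ as in Theorem 5.1, the following holds. If $\alpha\le c_2$ and $b\ge N^{-p}/c_2$, then $\mathbb Ef(\tilde e_m)$ grows geometrically from some initial point on a balanced dataset of size $N$ with $\|\phi_i\|^2\le2$ and $c_3/N\le\lambda_A\le2/N$. The dataset depends only on $N$, $b$ and $p$.*

By taking $c_2$ small, we may assume that $b$ is small and that $bN^p$ is large. Also $B=bN/\alpha\ge bN$ is large. Since $\sum_ttq_t\le M-1$, admissibility implies
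$$\mathbb P\Big(\sum_ttq_t\ge\frac{M-1}4\Big)\ge\frac13.\tag{6}$$

### C.1 The dataset

The parameters are an integer $n$ with $3n+2\le N$, a small $\delta$ with $1-\gamma\le\delta^2$, and vectors $v_0,v_1,\dots,v_n=v_0$ in $\mathbb R$ or $\mathbb R^2$. These vectors have a common norm $r\le1$ and satisfy $\|v_l-v_{l-1}\|\le2\pi r\delta$.

Let $\mathbf e_l$ be the standard basis of $\mathbb R^n$. For $l=1,\dots,n$ in turn, the trajectory visits three states with features
$$(v_{l-1},0),\qquad(v_l,\mathbf e_l),\qquad((1-\delta)v_l,\mathbf e_l).$$
It then visits its initial state, moves to a state with zero features, and stays there until it closes at $s_{N+1}=s_1$. All rewards are zero.

For a parameter vector $(z,u)$, keep only the second and third transitions of each group in (1). Since $\gamma\ge1/2$,
$$Nf(z,u)\ge\frac14\sum_l\big[(\delta v_l^Tz)^2+(u_l-\delta v_l^Tz)^2\big]\ge\frac1{12}\Big(\delta^2\sum_l(v_l^Tz)^2+\|u\|^2\Big).\tag{7}$$
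Testing with $(0,\mathbf e_1)$ shows that $\lambda_A\le2/N$.

From now on we use the coordinates $(z,w)$, where $w=u/\sqrt\delta$, and their Euclidean norm. The three matrices of group $l$ act only on $(z,w_l)$, where they equal
$$\begin{pmatrix}v_{l-1}(v_{l-1}-v_l)^T&-\sqrt\delta\,v_l\\0&0\end{pmatrix},\quad\begin{pmatrix}\delta v_lv_l^T&0\\\sqrt\delta\,v_l^T&0\end{pmatrix},\quad\begin{pmatrix}-\delta v_lv_l^T&\sqrt\delta\,v_l\\-\sqrt\delta\,v_l^T&1\end{pmatrix}\tag{8}$$
up to errors $\mathcal O(r^2\delta^2)$ in the $zz$ block, $\mathcal O(r\delta^{3/2})$ in the off-diagonal blocks, and $\mathcal O(\delta^2)$ in the $ww$ entry. The only other nonzero $A_i$ is $\operatorname{diag}(v_0v_0^T,0)$.

Let $\bar H=\mathbb EH=\alpha BA$. Conditionally on the weights of all epochs, the mean snapshot evolves by the linear maps $\tilde e\mapsto\sum_tq_t\mathbb Ee_t$. Since $f\ge\lambda_A|z|^2$, it is enough by Jensen's inequality to show that the $z$ component of this conditional mean grows geometrically in mean square.

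### C.2 Every admissible rule: $p=1/3$

Fix $X=40000$ and take
$$v_l=1\in\mathbb R,\qquad n=\lceil X^4/b^3\rceil,\qquad\delta=X^2/(nb^2).$$
In this section, $o(1)$ tends to zero as $b\to0$, uniformly in the other parameters.

We have $\delta=(1+o(1))b/X^2$ and $bn\delta^2=1+o(1)$. Because $bN^{1/3}$ is large, both $3n+2\le N$ and $1-\gamma\le\delta^2$ hold. By (7), $\lambda_A\ge1/(12N)$. By (1), the $zz$ entry $d$ of $\bar H$ lies in $[1/2,5]$.

**Step 1: The mean product.** Let $\omega_{l,1},\omega_{l,2},\omega_{l,3}$ be the weights of group $l$. By (8), $H=H_0+\Delta$, where
$$H_0=\begin{pmatrix}d&\mathbf a^T\\\mathbf c&0\end{pmatrix},\qquad\mathbf a_l=\frac X{\sqrt n}(\omega_{l,3}-\omega_{l,1}),\qquad\mathbf c_l=\frac X{\sqrt n}(\omega_{l,2}-\omega_{l,3}).$$

Apart from its $zz$ entry, $\Delta$ has norm $o(1)$ surely. That entry is a sum of independent centered terms whose squared bounds add up to $\mathcal O(nb^2\delta^2+b^2)=\mathcal O(b)$. Also $\|\mathbf a\|,\|\mathbf c\|\le4X$. Hoeffding's inequality therefore gives $\mathbb Ee^{3\|H\|}=\mathcal O(1)$ and, for $s\in[0,1]$,
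$$\mathbb E\|e^{-sH}-e^{-sH_0}\|\le\mathbb E\big[\|\Delta\|e^{\|H_0\|+\|\Delta\|}\big]=o(1).$$

Define $p_{-1}=0$, $p_0=1$ and $p_k=dp_{k-1}+(\mathbf a^T\mathbf c)p_{k-2}$. By induction, for $k\ge1$,
$$H_0^k=\begin{pmatrix}p_k&p_{k-1}\mathbf a^T\\p_{k-1}\mathbf c&p_{k-2}\,\mathbf c\mathbf a^T\end{pmatrix}.$$
The moments of $\omega$ give
$$\mathbb E\mathbf a=\mathbb E\mathbf c=0,\qquad\mathbb E\,\mathbf c\mathbf a^T=\frac{X^2}nI,\qquad\mathbb E|\mathbf a^T\mathbf c-X^2|^2=\mathcal O(1/n).$$
Replacing $\mathbf a^T\mathbf c$ by $X^2$ in each $p_k$ thus changes $\mathbb EH_0^k$ by at most $C^k/\sqrt n$. Lemma 4.1 now yields
$$P_t=\operatorname{diag}(h(s),I)+o(1),\qquad\bar H=\operatorname{diag}(d,0)+o(1),\qquad s=t/B,\tag{9}$$
where $h''+dh'=X^2h$, $h(0)=1$ and $h'(0)=-d$. With $\kappa=\sqrt{X^2+d^2/4}$,
$$h(s)=e^{-ds/2}\Big(\cosh\kappa s-\frac d{2\kappa}\sinh\kappa s\Big)\ge\frac14e^{(X-3)s}.$$

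**Step 2: An epoch overshoots.** Let $P_{j,t}$ be the expected product of the matrices $I-\alpha A_{i_k}$ over steps $k=j+1,\dots,t$. By (3),
$$\tilde e-\mathbb Ee_t=\frac1B\sum_{j=1}^tP_{j,t}\bar H\tilde e .$$
Passes are independent, and positions within a pass are exchangeable. Hence $P_{j,t}$ is a product of matrices $P_k$, $k\le B$, whose indices add up to $t-j$. At most two of these factors correspond to incomplete passes.

Consider the convex cones $K_a=\{(z,w):\|w\|\le az\}$ for $a\in[1/100,1]$. By (9), a factor $P_k$ maps $K_a$ into $K_{6a}$ and multiplies $z$ by at least $\frac15e^{(X-3)k/B}$. A complete pass maps $K_a$ into itself and multiplies $z$ by at least $e^{X-5}$.

Let $\tilde e\in K_1$ have $z$ component $1$. Then $\bar H\tilde e$ lies in $K_{1/100}$ and has $z\ge1/3$. Consequently $P_{j,t}\bar H\tilde e$ lies in $K_{1/2}$ and has $z\ge\frac1{75}e^{(X-5)(t-j)/B}$. Summing over $j$ and using $e^x\ge x$, we find that $\tilde e-\mathbb Ee_t$ lies in $K_{1/2}$ and has
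$$z\ge\frac{(X-5)\,t(t-1)}{150B^2}.$$

On the event in (6), we have $\sum_ttq_t\ge B/5+1$. By convexity of $t(t-1)$, the vector $\tilde e-\sum_tq_t\mathbb Ee_t$ then lies in $K_{1/2}$ and has $z\ge(X-5)/3750\ge10$. It follows that $-\sum_tq_t\mathbb Ee_t$ lies in $K_1$ and has $z\ge9$.

Start from $\tilde e_0=(1,0)$. With probability at least $3^{-m}$, the event in (6) occurs in each of the first $m$ epochs. Therefore $\mathbb Ef(\tilde e_m)\ge\lambda_A3^{-m}81^m$. ∎

### C.3 Single-iterate rules: $p=1/2$

Let $\eta$ be a small absolute constant, and take
$$L=\lceil1/(\eta b)\rceil,\quad\delta=1/L,\quad n=L^2,\quad r^2=\delta/b,\quad v_l=r(\cos2\pi l\delta,\ \sin2\pi l\delta).$$
Because $b^2N$ is large, both $3n+2\le N$ and $1-\gamma\le\delta^2$ hold. We have $\sum_lv_lv_l^T=\frac{nr^2}2I$, so (7) gives $\lambda_A\ge\eta/(48N)$.

Put $\varrho=\delta+b^{3/2}+1/B$. Then $\varrho/b\le\eta+\sqrt b+1/(b^2N)$. The constants below do not depend on $\eta$. We can therefore make $\varrho/b$ as small as needed by choosing first $\eta$ and then $c_2$.

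**Step 1: The mean product.** Let $\mathsf R$ be the rotation of $\mathbb R^2$ by a right angle. Summing (8) and using $bnr^2=1/\delta$, we get
$$\bar H=\operatorname{diag}(\pi\mathsf R,\ bI)+\mathcal O(\delta).$$

Let $Z=H-\bar H$. Its off-diagonal blocks have norm $\mathcal O(br\sqrt{n\delta})=\mathcal O(\sqrt b)$. Its $ww$ block is diagonal, with norm $\mathcal O(b)$. Its $zz$ block is a sum of independent centered terms, of which $3n$ have size $\mathcal O(\delta^2)$ and one has size $\mathcal O(\delta)$. That block is thus $\mathcal O(1)$ surely and has second moment $\mathcal O(\delta^2)$. Altogether,
$$\|Z\|\le C,\qquad\mathbb E\|Z\|^3=\mathcal O(b^{3/2}).$$

Expand $(\bar H+Z)^k$ by the number of factors $Z$. Terms with one factor have mean zero. In terms with two factors, replace $\bar H$ by $G=\operatorname{diag}(\pi\mathsf R,0)=\bar H+\mathcal O(b)$. For $k\ge2$ this gives
$$\mathbb EH^k=\bar H^k+\sum_{k_1+k_2+k_3=k-2}G^{k_1}\,\mathbb E[ZG^{k_2}Z]\,G^{k_3}+\mathcal O(C^kb^{3/2}).$$

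For a matrix $W=\operatorname{diag}(W_1,aI)$, (8) gives
$$\mathbb E[ZWZ]=-b^2\sum_iA_iWA_i=\frac{ab}2\operatorname{diag}(I,0)+\mathcal O(b^{3/2}\|W\|).$$
Indeed, the main term $ab^2\delta\sum_lv_lv_l^T$ comes from the two off-diagonal blocks of the third matrix in (8). For $\|W\|\le1$, the rest of the $zz$ block is $\mathcal O(b\delta)$, the off-diagonal blocks are $\mathcal O(b^2r\sqrt{n\delta})=\mathcal O(b^{3/2})$, and the $ww$ block is diagonal and $\mathcal O(b^2)$.

Only the $k-1$ terms with $k_2=0$ have $a\ne0$. All the expectations are real matrices, so we may now identify $\mathbb R^2$ with $\mathbb C$ and $\mathsf R$ with $\mathrm i$. Summing the exponential series and applying Lemma 4.1, we obtain, for $s=t/B$,
$$P_t=\operatorname{diag}\Big(e^{-\mathrm i\pi s}+\frac b2Q(s),\ (1-bs)I\Big)+\mathcal O(\varrho s),\qquad Q(s)=\int_0^sxe^{-\mathrm i\pi x}\,dx.\tag{10}$$

**Step 2: One pass.** Let $\tilde e=(\tilde z,\tilde w)$. Let $e=(z,w)$ be the mean error at the start of a pass, and let $e'=(z',w')$ be the mean error $t=sB\le B$ steps later. By (3) and exchangeability,
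$$e'=\tilde e+P_t(e-\tilde e)-\frac1B\sum_{j<t}P_j\bar H\tilde e .$$
Insert (10) and replace the sum by an integral, at a cost $\mathcal O(s/B)\|\tilde e\|$. We use the identity
$$Q(s)+\mathrm i\pi\int_0^sQ(x)\,dx=\int_0^s(s-x)e^{-\mathrm i\pi x}\,dx,$$
which follows by differentiating twice. Up to errors $\mathcal O(\varrho s)(\|e\|+\|\tilde e\|)$, the result is
$$w'=(1-bs)w,\qquad e^{\mathrm i\pi s}z'=z+\frac b2\int_0^se^{\mathrm i\pi x}\big((s-x)z-x\tilde z\big)\,dx.\tag{11}$$

Let $K=\{(z,w):\|w\|\le|z|,\ z\ne0\}$. Suppose that $e,\tilde e\in K$ and that $\zeta=\tilde z/z$ satisfies $|\zeta|\le2$. Then (11) gives
$$\log|z'/z|=\frac b2\Psi(s,\zeta)+\mathcal O(\varrho s),\qquad\Psi(s,\zeta)=\operatorname{Re}\int_0^se^{\mathrm i\pi x}(s-x-\zeta x)\,dx.\tag{12}$$

The function $\Psi$ is affine and $s/2$-Lipschitz in $\zeta$. Direct integration gives
$$\Psi(s,0)=\frac{1-\cos\pi s}{\pi^2},\qquad\Psi(s,-1)=\frac{s\sin\pi s}\pi,\qquad\Psi(s,1)=\frac{2-2\cos\pi s-\pi s\sin\pi s}{\pi^2}.$$
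All three are nonnegative on $[0,1]$. The last is strictly increasing, since its derivative is $(\sin\pi s-\pi s\cos\pi s)/\pi$.

In particular $\Psi(s,\zeta)\ge-s$, so
$$|z'|\ge\big(1-bs/2-\mathcal O(\varrho s)\big)|z|\ge\|w'\| .$$
Thus $e'\in K$.

**Step 3: One epoch.** Let $\tilde e\in K$. Let $z_k$ be the mean $z$ component after $k$ complete passes, and put $\zeta_k=\tilde z/z_k$. If $|\zeta_k|\le2$, then (11) gives $\zeta_{k+1}=-\zeta_k+\mathcal O(b)$.

We have $\Psi(1,\zeta)+\Psi(1,-\zeta)=4/\pi^2$. By (12), two passes that start with $|\zeta_{2j}|\le1$ therefore increase $\log|z|$ by $2b/\pi^2-\mathcal O(\varrho)\ge b/6$. By induction, all mean iterates lie in $K$, and
$$\log|z_{2j}/\tilde z|\ge jb/6,\qquad|\zeta_{2j}|\le1,\qquad|\zeta_{2j}-1|\le Cjb .$$

Now consider a time $t=(2j+s)B<M$ with $0\le s<2$, and let $z(t)$ be the $z$ component of $\mathbb Ee_t$. Apply (12) to the at most two remaining pieces, replacing $\zeta_{2j}$ by $1$ and $\zeta_{2j+1}$ by $-1$. This gives
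$$\log|z(t)/\tilde z|\ge\frac{jb}6+\frac b2\Psi(\min(s,1),1)-Cjb^2-C\varrho .$$
The right side is at least $-C\varrho$ for every $t$, and at least $cb-C\varrho$ for $t\ge B/5$.

By (6), the snapshot index $\tau$ is at least $B/5$ with probability at least $1/3$. For small $\varrho/b$, Jensen's inequality gives $\mathbb E_\tau|z(\tau)|^2\ge e^{cb/3}|\tilde z|^2$. The new conditional mean again lies in $K$, so the argument repeats. From any $\tilde e_0\in K$, the error grows geometrically. This completes the proof of Proposition C.1. ∎

### C.4 Removing the restrictions

Let $\alpha_0=50^4+1$.

**Case $\alpha\le\alpha_0$.** Put $\varsigma=\min(c_2/\alpha_0,1/2)$ and $C_0=\max\{2\alpha_0,\,1/(c_2\varsigma)\}$. The hypothesis of the theorem gives $\varsigma b\ge N^{-p}/c_2$, so Proposition C.1 applies with learning rate $\varsigma\alpha$. Multiply the features of its dataset by $\sqrt\varsigma$. The new dataset satisfies Assumption 2.2 and has $\lambda_A\ge\varsigma c_3/N$. With learning rate $\alpha$, it produces the same errors.

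**Case $\alpha>\alpha_0$.** Since $N$ is even, the scalar features $\phi_i=(-1)^i\sqrt{a/(1+\gamma)}$ with $a\in[1/2,1]$ form a balanced dataset. Every $A_i$ equals $a$, so
$$\mathbb E\tilde e_m=F(1-\alpha a)^m\tilde e_0,\qquad F(x)=\sum_t(\mathbb Eq_t)x^t .$$

Put $k=M-1\ge1$ and $R=\alpha-1$. Admissibility gives $\sum_{t\ge k/4}\mathbb Eq_t\ge1/3$, and hence $F(R)\ge R^{k/4}/3\ge50^k/3$.

By the extremal property of the Chebyshev polynomial $T_k$, a polynomial of degree at most $k$ that is bounded by $1$ on $[-R,-R/2]$ has absolute value at most $T_k(7)\le14^k$ at $R$. Since $50^k/3>14^k$, there is an $a\in[1/2,1]$ with $|F(1-\alpha a)|>1$. On this dataset the error grows geometrically. ∎

## D Proof of Theorem 5.2

Write $\eta=\alpha N^{1/3}\le c_1$. The symbol $\operatorname{avg}$ denotes the average over $t=0,\dots,N-1$.

**Step D.1: A change of metric.** Define the commuting matrices
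$$T=I-\alpha A,\qquad J=(I+\beta A)^{-1},\qquad Y=I-J=\beta AJ .$$
By (2), the matrix $Q=I-T^TT$ satisfies $\alpha S\preceq Q\preceq2\alpha S$. Expanding $x=Jx+Yx$ gives $\|x\|^2=\|Jx\|^2+2\beta f(Jx)+\|Yx\|^2$. Hence
$$\|J\|,\|Y\|\le1,\qquad\beta f(Jx)\le\tfrac12\|x\|^2,\qquad\beta f(Yx)\le2\beta f(x)+\|x\|^2.\tag{13}$$

The quadratic form $D(x)=\|x\|^2-\operatorname{avg}\|T^tx\|^2$ lies between $0$ and $\|x\|^2$. Our Lyapunov function is $\mathcal L(Y\tilde e)$, where
$$\mathcal L_0(x)=2\|x\|^2-D(x),\qquad\mathcal L(x)=\mathcal L_0(x)+\frac\beta{16}f(x).$$

**Step D.2: The mean path.** Condition on $\tilde e$, and set
$$x_t=YT^t\tilde e,\qquad P=\alpha\sum_{t<N}f(x_t),\qquad R=\|x_0\|^2-\frac1{N^2}\sum_{t,t'<N}\|x_{t+t'}\|^2 .$$
Also put $\mathcal E=R+\beta f(x_0)$. The definitions give
$$\operatorname{avg}\mathcal L_0(x_t)=\mathcal L_0(x_0)-R,\qquad R=D(x_0)+\operatorname{avg}D(x_t).$$
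At least a quarter of the pairs $(t,t')$ have $t+t'\ge N$, and $\|x_0\|^2-\|x_N\|^2\ge P$. Therefore $P\le4R$.

**Step D.3: The deviation.** By (3), $y_t=e_t-T^t\tilde e$ follows the recursion of Lemma 4.2 with
$$\xi_t(i)=(A_i-A)u_{t-1},\qquad u_t=(T^t-I)\tilde e .$$
By (2), $\nu_t^2\le2f(u_{t-1})$. The identity $\alpha A=Y/N+\alpha AY$ gives
$$u_t=x_t-x_0-\frac1N\sum_{j<t}x_j .$$
Thus $U\le12P+6\beta f(x_0)\le C\mathcal E$. Lemma 4.2 and (13) yield
$$\max_t\mathbb E\|y_t\|^2+\beta\operatorname{avg}\mathbb Ef(Yy_t)\le C\eta\mathcal E,\qquad\sum_t\|\chi_t\|^2\le C\alpha\mathcal E.\tag{14}$$

Let $\mu_t=Y\mathbb Ey_t$. Then $\mu_0=0$ and $\mu_t=T\mu_{t-1}-\alpha Y\chi_t$, so
$$\langle x_t,\mu_t\rangle=\langle x_{t-1},\mu_{t-1}\rangle-x_{t-1}^TQ\mu_{t-1}-\alpha\langle Y^Tx_t,\chi_t\rangle .$$
Put $\Omega=\operatorname{avg}\|Y^Tx_t\|^2$. Sum this identity and apply Cauchy–Schwarz and (14). For $t<N$,
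$$|\langle x_t,\mu_t\rangle|\le C\sqrt\eta\,\mathcal E+C\sqrt{\alpha^3N\Omega\mathcal E}.\tag{15}$$

**Step D.4: One epoch.** Since $Ye_t=x_t+Yy_t$,
$$\mathbb E\mathcal L_0(Ye_t)\le\mathcal L_0(x_t)+4|\langle x_t,\mu_t\rangle|+2\sqrt{D(x_t)}\,\|\mu_t\|+2\mathbb E\|y_t\|^2 .$$
By (14), we also have
$$\frac\beta{16}\operatorname{avg}\mathbb Ef(Ye_t)\le\frac P8+C\eta\mathcal E\le\frac R2+C\eta\mathcal E .$$
Combining these bounds with Step D.2, (14) and (15), we obtain
$$\operatorname{avg}\mathbb E\mathcal L(Ye_t)\le\mathcal L(x_0)-\frac{\mathcal E}{16}+C\sqrt\eta\,\mathcal E+C\sqrt{\alpha^3N\Omega\mathcal E}.\tag{16}$$
The two snapshot rules differ in how they absorb the last term.

**Step D.5: The random rule.** The left side of (16) is the expected Lyapunov function at the new snapshot. By (2) and (13),
$$\|Y^Tx\|^2\le\beta^2\|A^Tx\|^2\le2\beta^2f(x).$$
Hence $\Omega\le2\beta P\le8\beta\mathcal E$, and the last term of (16) is at most $C\alpha^2N\mathcal E\le Cc_1^2\mathcal E$.

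**Step D.6: The averaged rule.** Let $\bar x=\operatorname{avg}x_t$ and $V=\operatorname{avg}\|x_t-\bar x\|^2$. Since $\mathcal L$ is a quadratic form with $\mathcal L(x)\ge\|x\|^2$, averaging lowers it by at least the empirical variance of the vectors $Ye_t$. That variance is at least $V/2-\operatorname{avg}\|y_t\|^2$. Therefore
$$\mathbb E\mathcal L(Y\operatorname{avg}e_t)\le\operatorname{avg}\mathbb E\mathcal L(Ye_t)-\frac V2+C\eta\mathcal E.\tag{17}$$

We claim that $\Omega\le C(P+V)$. Define
$$w_t=\frac{6(t+1)(N-1-t)}{N(N^2-1)},\qquad\hat x=\sum_{t=0}^{N-1}w_tx_t .$$
These weights sum to one and are at most $2/N$. They also satisfy $w_{-1}=w_{N-1}=0$ and $|w_t-w_{t-1}|\le6/N^2$.

Convexity gives $\beta f(\hat x)\le2P$ and $\operatorname{avg}\|x_t-\hat x\|^2\le3V$. Summation by parts gives
$$\beta A\hat x=N\sum_{t=0}^{N-1}(w_t-w_{t-1})(x_t-\bar x),$$
so $\|\beta A\hat x\|\le6\sqrt V$.

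Finally, $Y^T=2\beta J^TS-\beta J^TA$, and (13) says that $\beta\|S^{1/2}J\|^2\le1/2$. Hence $\|Y^T\hat x\|\le2\sqrt P+6\sqrt V$. Since $\Omega\le2\|Y^T\hat x\|^2+6V$, the claim follows.

The last term of (16) is thus at most $C\eta^{3/2}(\mathcal E+V)$. For small $\eta$, its $V$ part is absorbed by (17).

**Step D.7: Conclusion.** For small $c_1$, both rules decrease the expected Lyapunov function by at least $\mathcal E/32\ge\beta f(x_0)/32$. Since $\mathcal L(x)\le\big(\frac2{\beta\lambda_A}+\frac1{16}\big)\beta f(x)$,
$$\mathbb E\mathcal L(Y\tilde e_m)\le\Big(1-\frac{\beta\lambda_A}{64+2\beta\lambda_A}\Big)^m\mathcal L(Y\tilde e_0).$$

It remains to compare $\mathcal L$ with $f$. From $Y^{-1}=I+(\beta A)^{-1}$ and $\|A^{-1}\|\le1/\lambda_A$,
$$f(e)\le2\|e\|^2\le2\Big(1+\frac1{\beta\lambda_A}\Big)^2\mathcal L(Ye).$$
From (13), $\mathcal L(Ye)\le(\beta+3/\lambda_A)f(e)$. These bounds give the theorem. ∎
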